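# GRAPHON NOISE ESTIMATION: HOW PREDICTABLE IS A NETWORK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cross-validation score on a network measures the error of a fitted graphon plus an unknown noise level. Without the noise level, the score can rank models but cannot tell whether any of them is good. In this article, we determine how accurately the noise level can be estimated from one network. We show that it can be estimated much more accurately than the graphon, even when the graphon cannot be estimated at all. For dense block models with $n$ nodes and $k$ communities, consistent estimation is possible if and only if $k\log k=o(n^2)$. For $\alpha$-Hölder graphons with $\alpha\le1$ and latent dimension $d>4\alpha$, the minimax rate is $(\log n/n^2)^{2\alpha/(4\alpha+d)}$, including the logarithm. A single linear program with no tuning parameter attains these limits and their sparse counterparts. It exploits rare pairs of nodes with nearly equal latent positions without having to identify them.

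## 1 INTRODUCTION

Graphon models describe a network through latent node positions and a function that turns two positions into a connection probability. Even an analyst who knew all these probabilities would make errors in predicting links. The mean squared size of those errors is the noise level $\Lambda$ of the network. It is the benchmark for every link predictor, and related notions of predictability have been studied empirically by Lü et al. (2015) and Ghasemian et al. (2020).

Cross-validation (CV) is the usual tool for comparing network models (Chen and Lei, 2018; Li et al., 2020; Yang et al., 2025; Wang and Wang, 2026). Our starting point is the graphon CV method of Cheng et al., whose score targets the estimation error plus $\Lambda$. The unknown constant cancels when two models are compared. It does not cancel when we ask how far the better model is from the truth. A large score may indicate a poor model or a noisy network.

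One could estimate $\Lambda$ by the score of the best available fit, but the error is then the error of that fit. For dense $k$-block models with $k\le n$, its optimal order is $k^2/n^2+\log k/n$. For $\alpha$-Hölder graphons on $[0,1]^2$ with $\alpha<1$, it is $n^{-2\alpha/(\alpha+1)}$ (Gao et al., 2015; see Klopp et al., 2017, for sparse networks). Spectral methods give $n^{-2\alpha/(2\alpha+d)}$ in polynomial time (Xu, 2018). The plug-in estimator of graphon entropy in Skeja and Olhede (2023) likewise rests on first estimating the graphon.

With observed covariates, noise can be estimated without estimating the signal (Kong and Valiant, 2018). In one-dimensional regression with smoothness $\alpha<1/4$, the optimal rate for the variance is $n^{-2\alpha}$ on a regular grid (Wang et al., 2008). Under random design it improves to $n^{-4\alpha/(4\alpha+1)}$ (Shen et al., 2020), the rate found by Bickel and Ritov (1988) for quadratic functionals. The gain comes from comparing observations whose covariates happen to be unusually close.

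In a network, such pairs are hidden. Nodes can be compared through common neighbors (Zhang et al., 2017), and the most similar rows reveal the variance when it is constant (Zeleneev, 2020). However, Bernoulli variances are not constant, and the pairs that look most similar need not represent the network.

This paper overcomes that difficulty with a zero-sum game in which node pairs check one another. We prove an error bound for its value that holds for every graphon and every latent distribution. We then prove a matching lower bound by constructing two nearly indistinguishable network models with different noise levels.

## 2 MODEL SETUP

Let $\mu_1,\dots,\mu_n$ be independent draws from an unknown distribution $\nu$ on an arbitrary latent space. Let $f$ be a symmetric measurable function with values in $[0,1]$, and let $\rho\in(0,1]$ be a sparsity parameter. We observe the symmetric adjacency matrix $\mathbf A$. Given the positions,

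$$a_{ij}\overset{\text{ind}}{\sim}\mathrm{Ber}(p_{ij}),\qquad p_{ij}=\rho f(\mu_i,\mu_j),\qquad i<j, \tag{1}$$

and $a_{ii}=p_{ii}=0$. With $N=n(n-1)/2$, the noise level and its population version are

$$\Lambda=\frac1N\sum_{i<j}p_{ij}(1-p_{ij}),\qquad \bar\Lambda=\mathbb E\Lambda=\rho\iint f\,d\nu\,d\nu-Q,\qquad Q=\rho^2\iint f^2\,d\nu\,d\nu. \tag{2}$$

The edge density $\bar a=N^{-1}\sum_{i<j}a_{ij}$ estimates the linear term. The difficulty lies in $Q$.

Write $f_u=f(u,\cdot)$, with norms and inner products taken in $L^2(\nu)$. We measure the complexity of $f$ by

$$\Delta_k=\inf_{\Pi}\ \sup_u\|f_u-\Pi f_u\|^2, \tag{3}$$

where $\Pi$ averages over the cells of a measurable partition of the latent space into at most $k$ cells.

Two classes of pairs $(f,\nu)$ serve as examples.

- The block class $\mathcal B_k$ consists of step functions on $k$ communities with arbitrary proportions. Here $\Delta_k=0$.
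- The Hölder class $\mathcal H(\alpha,d,H)$, $0<\alpha\le1$, allows any $\nu$ on $[0,1]^d$ and any $f$ with $|f(u,v)-f(u',v)|\le H\|u-u'\|_2^\alpha$. A partition into cubes gives $\Delta_k\le H^2(4d)^{\alpha}k^{-2\alpha/d}$.

## 3 GRAPHON NOISE ESTIMATION WITH HIDDEN TWINS

For a pair of distinct nodes $e=\{i,i'\}$ and a node $j$, define

$$c(e,j)=a_{ij}a_{i'j},\qquad \bar c(e)=\frac1n\sum_{j=1}^nc(e,j).$$

For two pairs $e,e'$, put $c(e',e)=\frac12\sum_{j\in e}c(e',j)$. Our estimator is

$$\hat Q=\max_{\pi}\ \min_{e'}\ \sum_e\pi_e\big\{\bar c(e)+\bar c(e')-c(e',e)\big\},\qquad \hat\Lambda=\bar a-\hat Q, \tag{4}$$

where $\pi$ ranges over probability distributions on node pairs.

The first term rewards $\pi$ for choosing pairs with many common neighbors. The other two terms test whether the chosen nodes are representative. An opponent picks a pair $e'$ and imposes a penalty if the chosen nodes are common neighbors of $e'$ more often than typical nodes are.

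Call two nodes *twins* if they fall in the same cell of a fine partition of the latent space. A representative sample of twins is a good strategy for both players, as the following deterministic lemma shows.

**Lemma 1.** *Suppose that a distribution $\pi^*$ on pairs, numbers $r_1,\dots,r_n$, and $b,\eta\ge0$ satisfy*

1. *$\bar c(\{i,i'\})\le(r_i+r_{i'})/2+\eta$ for all $i\ne i'$;*
2. *$r_j-b-\eta\le\sum_e\pi^*_ec(e,j)\le r_j+\eta$ for all $j$;*
3. *$\sum_e\pi_e^*c(e',e)\le\bar c(e')+\eta$ for all $e'$.*

*Then $|\hat Q-\bar r|\le b+3\eta$, where $\bar r=n^{-1}\sum_jr_j$.*

We will take $r_j=\rho^2\|f_{\mu_j}\|^2$. Lemma 1 needs only the existence of $\pi^*$, so the estimator never has to find the twins. All proofs are in the Appendix.

**Computational cost.** The values $\bar c(e)$ are the off-diagonal entries of $\mathbf A^2/n$. Problem (4) is a linear program with $O(n^2)$ variables and constraints, and is solvable in polynomial time. It uses no knowledge of $\rho$, $k$, $\alpha$, $d$ or $\nu$.

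## 4 THEORETICAL JUSTIFICATION

Our upper bound places no condition on the graphon. Let

$$\tau_k=\frac{\sqrt{(n+k)\log n}}{n\rho}.$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that, for every model (1) and every $k$ with $\tau_k\le c_0$,*

$$\mathbb E|\hat\Lambda-\Lambda|\ \vee\ \mathbb E|\hat\Lambda-\bar\Lambda|\ \le\ \rho^2\Delta_k+C\rho\,\frac{\sqrt{(n+k)\log n}}{n}. \tag{5}$$

The bound remains useful for $k\gg n$. Most nodes may then be alone in their cells, with only about $n^2/k$ pairs of twins in the network. We show that (5) is optimal in this range.

**Condition 1.** *For a fixed $\delta>0$, we have $n^{1+\delta}\le k\le(n\rho)^2/\log n$.*

For the Hölder class, the two terms of (5) balance at

$$k_*=\big\{(n\rho)^2/\log n\big\}^{d/(4\alpha+d)},$$

provided that $k_*\ge n$.

**Theorem 2.** *Under Condition 1, there is $c=c(\delta)>0$ such that, for all sufficiently large $n$,*

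$$\inf_{\tilde\Lambda}\ \sup_{\mathcal B_k}\ \mathbb P\left(|\tilde\Lambda-\Lambda|\ge c\rho\,\frac{\sqrt{k\log n}}n\right)\ge\frac14. \tag{6}$$

*The infimum is over all estimators, and $\rho$ may be known. If $k\le k_*$, the same bound holds over $\mathcal H(\alpha,d,H)$, with $c=c(\delta,\alpha,d,H)$, even when $\nu$ is known to be uniform. Both statements remain true when $\Lambda$ is replaced by $\bar\Lambda$, or by the loss $N^{-1}\sum_{i<j}(p_{ij}-\rho/2)^2$ of a constant fit.*

The proof compares two random graphons. The first has small random bumps almost everywhere. The second has bumps only in a thin set of rows and columns, which contains enough twins to imitate those of the first. The remaining twins of the second graphon would expose the difference. However, there are too few informative columns to pick them out from about $n^2$ candidate pairs. The cost of this search produces the logarithm in (6).

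## 5 CASE STUDY: MODEL ASSESSMENT IN LINK PREDICTION

### 5.1 BLOCK MODELS WITH MORE COMMUNITIES THAN NODES

**Corollary 1.** *Under Condition 1,*

$$\inf_{\tilde\Lambda}\sup_{\mathcal B_k}\mathbb E|\tilde\Lambda-\Lambda|\asymp\rho\,\frac{\sqrt{k\log n}}n.$$

*For $\rho=1$ and any sequence $k=k_n$, uniformly consistent estimation of $\Lambda$ over $\mathcal B_k$ is possible if and only if $k\log k=o(n^2)$. In that case $\hat\Lambda$ is consistent.*

Fitting a dense block model consistently requires $n\gg k$ nodes. Measuring its noise level requires only $n\gg\sqrt{k\log k}$.

### 5.2 HÖLDER GRAPHONS

**Corollary 2.** *(a) If $k_*\ge n^{1+\delta}$ for a fixed $\delta>0$, then*

$$\inf_{\tilde\Lambda}\sup_{\mathcal H(\alpha,d,H)}\mathbb E|\tilde\Lambda-\Lambda|\asymp\rho^2\left\{\frac{\log n}{(n\rho)^2}\right\}^{2\alpha/(4\alpha+d)},$$

*and $\hat\Lambda$ attains this rate. The same holds for $\bar\Lambda$. For $\rho=1$, the hypothesis holds whenever $d>4\alpha$.*

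*(b) If $\rho=1$ and $d\ne4\alpha$, then*

$$\inf_{\tilde\Lambda}\sup_{\mathcal H(\alpha,d,H)}\mathbb E|\tilde\Lambda-\bar\Lambda|\asymp\left(\frac{\log n}{n^2}\right)^{2\alpha/(4\alpha+d)}\vee\ n^{-1/2}.$$

Part (a) covers dense Lipschitz graphons in every dimension $d\ge5$. As $d/\alpha$ grows, its exponent approaches twice the exponent of graphon estimation. For $d\le4\alpha$ and $\rho=1$, the linear program estimates $\bar\Lambda$ within a factor $\sqrt{\log n}$ of the optimal rate. Part (b) removes that factor for $d<4\alpha$ by exhaustive search.

Random positions are essential. If they were fixed on a regular grid, bumps of height $cn^{-\alpha/d}$ with independent signs could be placed at all pairs of grid points. The network would have exactly the Erdős–Rényi law with parameter $1/2$, and no estimator could beat $n^{-2\alpha/d}$.

### 5.3 CALIBRATING THE CROSS-VALIDATION SCORE

Partition the node pairs, independently of the data, into folds $\mathcal S_1,\dots,\mathcal S_K$. For a model $M$, let $\hat p_{ij}(M)\in[0,1]$ be computed from external randomness and the entries outside the fold containing $\{i,j\}$. This includes the random imputation of Cheng et al. Define the score and the loss of these held-out predictions by

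$$V_K(M)=\frac1N\sum_{i<j}(\hat p_{ij}(M)-a_{ij})^2,\qquad L_K(M)=\frac1N\sum_{i<j}(\hat p_{ij}(M)-p_{ij})^2.$$

**Corollary 3.** *For every $M$ and every $k$ with $\tau_k\le c_0$,*

$$\mathbb E\big|V_K(M)-\hat\Lambda-L_K(M)\big|\le\rho^2\Delta_k+C\rho\,\frac{\sqrt{(n+k)\log n}}n+\sqrt{\frac{K\rho}N}.$$

Thus $V_K(M)-\hat\Lambda$ estimates the held-out loss itself, with no stability assumption on $M$. The last term is absorbed by the second when $K\le n\rho$. In the settings of Theorem 2, no method can estimate losses at a faster rate, even for a constant fit.

## 6 CONCLUSIONS AND DISCUSSIONS

The constant that graphon CV leaves undetermined can be estimated at the minimax rate in polynomial time for rough graphons, high-dimensional latent spaces, and block models with many more communities than nodes. In these settings, assessing a model is substantially easier than fitting one.

Several questions remain. We have not determined the exact rate for $\alpha>1$ in high dimension, at the boundary $d=4\alpha$, or for block models with $k=n^{1+o(1)}$. For $d<4\alpha$, our sharp rate concerns $\bar\Lambda$ rather than $\Lambda$. Our argument is specific to squared error. Finally, this study is theoretical, and the numerical performance of (4) remains to be examined.

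## REFERENCES

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *J. Amer. Statist. Assoc.*, 113.

Cheng, H., Chen, Y., Ma, P. and Zhong, W. Graphon cross-validation: assessing models on network data.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.*, 43.

Ghasemian, A., Hosseinmardi, H., Galstyan, A., Airoldi, E. M. and Clauset, A. (2020). Stacking models for nearly optimal link prediction in complex networks. *PNAS*, 117.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

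Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika*, 107.

Lü, L., Pan, L., Zhou, T., Zhang, Y.-C. and Stanley, H. E. (2015). Toward link predictability of complex networks. *PNAS*, 112.

Milne, S. C. (1980). Peano curves and smoothness of functions. *Adv. Math.*, 35.

Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18.

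Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48.

Skeja, A. and Olhede, S. C. (2023). Entropy of exchangeable random graphs. arXiv:2302.01856.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36.

Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.

Yang, B., Chen, Y. and Yang, Y. (2025). Penalized network cross-validation for nested models by edge-sampling. arXiv:2506.14244.

Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104.

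# Appendix

## S.1 PROOF

### S.1.1 PROOF OF LEMMA 1

Let $G(e,e')$ be the expression in braces in (4). Averaging assumption 2 over $j$ gives

$$\bar r-b-\eta\le\sum_e\pi_e^*\bar c(e)\le\bar r+\eta.$$

Choosing $\pi=\pi^*$ and using assumption 3 yields $\hat Q\ge\bar r-b-2\eta$.

Conversely, fix $e=\{i,i'\}$ and put $r_e=(r_i+r_{i'})/2$. Assumptions 1 and 2 give

$$\sum_{e'}\pi^*_{e'}G(e,e')\le(r_e+\eta)+(\bar r+\eta)-(r_e-b-\eta)=\bar r+b+3\eta.$$

For any $\pi$, the minimum over $e'$ in (4) is at most the average under $\pi^*$. Hence $\hat Q\le\bar r+b+3\eta$. $\square$

### S.1.2 PROOF OF THEOREM 1

Write $\tau=\tau_k$ and take $c_0\le1$. Note that

$$\rho^2\tau^2=(n+k)\log n/n^2. \tag{7}$$

Choose a partition with $\sup_u\|f_u-\Pi f_u\|^2\le\Delta_k+\tau$. Attach an independent uniform variable to each position, and use it to split each cell of mass $m$ into $\lceil nm\rceil$ equal parts. This leaves $\Pi f_u$ unchanged. There are now at most $n+k$ cells, with masses $m_a\le1/n$.

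Call a cell *heavy* if $m_a\ge\tau/(n+k)$. The other cells have total mass at most $\tau$. For a heavy cell $a$, let $\xi_a$ indicate that it contains at least two nodes. When it does, let $e_a$ consist of its two nodes with the smallest indices. Set $w_a=m_a/\mathbb P(\xi_a=1)$. Since $\mathbb P(\xi_a=1)\ge\binom n2m_a^2(1-m_a)^{n-2}$, equation (7) gives

$$w_a\le\frac{C}{n^2m_a}\le\frac{C\rho^2\tau}{\log n}. \tag{8}$$

**Lemma S.1.** *Attach marks $y_i$ so that the $(\mu_i,y_i)$ are i.i.d. Let $h$ be a symmetric function of two marks with values in $[0,1]$. Let $h_a$ be its mean given that both nodes lie in cell $a$. Suppose that $h_a\le\sigma^2$ for all $a$, where $\rho\le\sigma\le1$. Then, with probability at least $1-2n^{-10}$,*

$$\Big|\sum_{a\text{ heavy}}w_a\xi_ah(y_{e_a})-\sum_am_ah_a\Big|\le C\sigma^2\tau.$$

*Proof.* Given the cell labels, the marks are independent and their laws depend only on their own labels. The moment generating function of the first sum is therefore

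$$\mathbb E\prod_{a\text{ heavy}}\big\{1+\xi_a(M_a(\lambda)-1)\big\},$$

where $M_a(\lambda)$ is the mean of $e^{\lambda w_ah}$ for two nodes in cell $a$.

The factors are nonnegative functions of distinct multinomial counts. They are all nondecreasing if $\lambda\ge0$ and all nonincreasing if $\lambda\le0$. By negative association of the multinomial distribution (Joag-Dev and Proschan, 1983), the expectation of their product is at most the product of their expectations.

Bernstein's inequality thus applies as if the summands were independent. They are bounded by (8), and their variances sum to at most

$$\sum_{a\text{ heavy}}w_am_ah_a\le C\sigma^2(n+k)/n^2=C\sigma^2\rho^2\tau^2/\log n.$$

The deviation from the mean is at most $C(\sigma\rho\tau+\rho^2\tau)$ with the stated probability. The cells that are not heavy contribute at most $\sigma^2\tau$ to the second sum. $\square$

We apply Lemma S.1 in three ways.

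- With $h=1$ and $\sigma=1$, the total weight $w=\sum_aw_a\xi_a$ satisfies $|w-1|\le C\tau\le1/2$, provided that $c_0$ is small.
- Given $\mu_j$, take $y_i=a_{ij}$, $h(y,y')=yy'$ and $\sigma=\rho$. Then $\sum_am_ah_a=\rho^2\|\Pi f_{\mu_j}\|^2$.
- Given $\mu_j,\mu_{j'}$, take $y_i=a_{ij}a_{ij'}$, $h(y,y')=(y+y')/2$ and $\sigma=\rho$. Then $\sum_am_ah_a=\rho^2\langle f_{\mu_j},f_{\mu_{j'}}\rangle$.

In the last two applications, the nodes being conditioned on do not have the common marked distribution. Replace their entries in the list $(\mu_i,y_i)_{i\le n}$ by fresh draws from that distribution. This affects at most four cells, so by (8) it changes the sum by at most $C\rho^2\tau$.

Let $\pi^*$ give mass $w_a\xi_a/w$ to $e_a$. By a union bound, with probability at least $1-Cn^{-8}$, for all $j$ and all $e'=\{j,j'\}$,

$$\begin{aligned}
\Big|\sum_e\pi_e^*c(e,j)-\rho^2\|\Pi f_{\mu_j}\|^2\Big|&\le C\rho^2\tau,\\
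\Big|\sum_e\pi_e^*c(e',e)-\rho^2\langle f_{\mu_j},f_{\mu_{j'}}\rangle\Big|&\le C\rho^2\tau,\\
\big|\bar c(e')-\rho^2\langle f_{\mu_j},f_{\mu_{j'}}\rangle\big|&\le C\rho^2\tau.
\end{aligned}$$

The third line is Bernstein's inequality for $n-2$ conditionally i.i.d. Bernoulli variables with mean at most $\rho^2$, combined with (7).

Set $r_j=\rho^2\|f_{\mu_j}\|^2$. We have

$$2\langle f_u,f_v\rangle\le\|f_u\|^2+\|f_v\|^2,\qquad \|\Pi f_u\|^2=\|f_u\|^2-\|f_u-\Pi f_u\|^2.$$

Lemma 1 therefore applies with $b=\rho^2(\Delta_k+\tau)$ and $\eta=C\rho^2\tau$. Also $\mathbb E|\bar r-Q|\le\rho^2/\sqrt n$. Since $|\hat Q|\le2$ always and $\rho^2\tau\ge\log n/n$, the exceptional event is negligible. We obtain

$$\mathbb E|\hat Q-Q|\le\rho^2\Delta_k+C\rho^2\tau.$$

A U-statistic of order two with kernel in $[0,\rho]$ has variance at most $2\rho^2/n$. Hence

$$\mathbb E|\Lambda-\bar\Lambda|\le\rho\sqrt{2/n},\qquad \mathbb E|\bar a-\mathbb E\bar a|\le\rho\sqrt{2/n}+\sqrt{\rho/N}.$$

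Both are at most $C\rho^2\tau$, because $\tau\le1$ implies $n\rho\ge1$. This proves (5). $\square$

### S.1.3 PROOF OF THEOREM 2

We construct two priors whose noise levels differ, and show that their networks have nearly the same law. Matching collision statistics by matching moments is an idea from distribution testing (Raskhodnikova et al., 2009). We combine it with the second moment method for mixtures (Ingster and Suslina, 2003). Constants may depend on $\delta,\alpha,d,H$, and we take $d=1$ for the block class.

Rounding $k$ down and decreasing $\delta$, we may assume that $k$ is a power of $2^d$. Put

$$s=n^2/k,\qquad q=\rho/2,\qquad \varepsilon^2=c_1\frac{\sqrt{k\log n}}{n\rho},$$

where $c_1>0$ is a small constant chosen last. Condition 1 gives

$$\log n\le s\le n^{1-\delta},\qquad\varepsilon^2\le c_1,\qquad \rho^2\varepsilon^4s=c_1^2\log n. \tag{9}$$

**The two priors.** Let $\nu$ be uniform, and divide $[0,1]^d$ into $k$ equal cubes. Group the cubes into $F$ *frames* of $R=k/F$ cubes each, where $F$ is a power of two in $[n^{1+\delta/8},2n^{1+\delta/8})$. Then $R\to\infty$.

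Let $D=\lceil16/\delta\rceil$. Let $\ell_0,\dots,\ell_{D-1}$ be the Lagrange basis polynomials for the points $2^{-l}$, $0\le l<D$. Set $\theta=C_0/R$ and

$$\lambda_0(l)=\frac1D,\qquad\lambda_1(l)=\frac1D+\frac{1-\theta}\theta\{\ell_l(1/R)-\ell_l(0)\}.$$

Both are probability vectors if $C_0=D\max_l\sup_{[0,1]}|\ell_l'|$ and $n$ is large. For every polynomial $g$ of degree less than $D$,

$$(1-\theta)g(1/R)+\theta\sum_l\lambda_0(l)g(2^{-l})=(1-\theta)g(0)+\theta\sum_l\lambda_1(l)g(2^{-l}). \tag{10}$$

Under prior $\iota\in\{0,1\}$, divide the frames independently into *cells*.

- With probability $1-\theta$, a frame is *fine*: each of its $R$ cubes is a cell.
- With probability $\theta\lambda_\iota(l)$, it is *coarse* and its cubes are grouped into $2^l$ equal cells.

Cells and nodes inherit the type of their frame. For distinct cells $a,b$, draw independent uniform signs $B_{ab}=B_{ba}$, and put $B_{aa}=0$. **Under prior 1 only, reset $B_{ab}=0$ whenever both cells are fine.** With $z(u)$ the cell containing $u$, define

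$$f(u,v)=\tfrac12\{1+\varepsilon\varphi(u)\varphi(v)B_{z(u)z(v)}\}.$$

For the block class, take $\varphi=1$, so that $f\in\mathcal B_k$.

For the Hölder class, let $\varphi(u)$ be the minimum of $1$ and $4k^{1/d}$ times the distance from $u$ to the boundary of its cube. As $\varphi$ vanishes on these boundaries,

$$|f(u,v)-f(u',v)|\le\tfrac\varepsilon2\min\{2,4k^{1/d}\|u-u'\|_2\}\le2\varepsilon k^{\alpha/d}\|u-u'\|_2^\alpha.$$

If $k\le k_*$, then $\varepsilon^2\le c_1k^{-2\alpha/d}$. Thus $f\in\mathcal H(\alpha,d,H)$ for small $c_1$.

The variables $x_i=\varphi(\mu_i)$ are i.i.d., independent of the cube labels, and satisfy $\mathbb Ex_i^2\ge2^{-d}$. Let $\mathcal E$ be the event that every frame contains at most $D$ nodes. Under both priors,

$$\mathbb P(\mathcal E^c)\le F(n/F)^{D+1}\le1/n.$$

**Separation of the noise levels.** Write $p_{ij}=q(1+\varepsilon t_{ij})$, where $t_{ij}=x_ix_jB_{z(\mu_i)z(\mu_j)}$. Then

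$$\Lambda=q(1-q)+\frac{q(1-2q)\varepsilon}N\sum_{i<j}t_{ij}-\frac{q^2\varepsilon^2}N\sum_{i<j}t_{ij}^2.$$

On $\mathcal E$, each sign is used by at most $D^2$ node pairs. The middle term is therefore $O_p(\rho\varepsilon/n)=o_p(\rho^2\varepsilon^2)$.

Under prior 0, only $O(n)$ node pairs share a cell on $\mathcal E$, so the average of $t_{ij}^2$ is $(\mathbb Ex_1^2)^2+o_p(1)$. Under prior 1, its expectation is at most $2\theta\to0$. Hence $\Lambda$ concentrates, up to $o_p(\rho^2\varepsilon^2)$, at two values separated by at least

$$4^{-d-1}\rho^2\varepsilon^2=4^{-d-1}c_1\rho\sqrt{k\log n}/n. \tag{11}$$

The same holds for the loss of the constant fit $q$. It also holds for $\bar\Lambda$, since $|\Lambda-\bar\Lambda|=O_p(\rho/\sqrt n)$.

**Matching the visible twins.** Define a partition $\mathcal V$ of the nodes. Under prior 0, group nodes that share a cell. Under prior 1, group nodes that share a *coarse* cell, and leave all fine nodes as singletons.

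**Lemma S.2.** *Given $\mathcal E$, the pair $(\mathcal V,x)$ has the same law under both priors.*

*Proof.* Condition on the frame of every node. The restrictions of $\mathcal V$ to different frames are independent. If $1\le m\le D$ nodes fall uniformly into $1/y$ equal cells, a specified partition with $b$ blocks has probability

$$y^{m-b}\prod_{i=1}^{b-1}(1-iy).$$

This is a polynomial in $y$ of degree at most $D-1$. At $y=0$ it gives probability one to the partition into singletons, which is the rule for fine frames under prior 1. Now apply (10). The vector $x$ is independent of $\mathcal V$ under both priors. $\square$

**Hiding the remaining twins.** Work conditionally on $\mathcal E$, and let $O$ be the set of singleton nodes of $\mathcal V$. Under prior 1, define the hidden configuration $\omega=(T,\zeta)$ as follows:

- $T\subset O$ is the set of coarse singleton nodes;
- $\zeta$ is the collection of classes of two or more nodes that share a fine cell.

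Let $W\subset O\setminus T$ be the union of the classes in $\zeta$. By exchangeability, the law of $\omega$ given $(\mathcal V,x)$ is invariant under permutations of $O$. It is thus a mixture of uniform distributions on permutation orbits.

Put $S=20(C_0+1)s$ and $t=sn^{\delta/4}$. Call $\mathcal V$ together with an orbit *regular* if

$$n-|O|\le S,\qquad|W|\le S,\qquad|T|\le t.$$

Before conditioning on $\mathcal E$, the expected number of nodes sharing a cell with another node is at most $n^2(\theta+1/R)/F=(C_0+1)s$. The expected number of coarse nodes is $n\theta\le2C_0sn^{\delta/8}$. By Markov's inequality, regularity holds with probability at least $19/20-o(1)$.

Let $\mathbb P_0$ be the law of $\mathbf A$ under prior 0 given $(\mathcal V,x)$. Let $\mathbb P_\omega$ be its law under prior 1 given $(\mathcal V,x,\omega)$, and put $\mathcal L_\omega=d\mathbb P_\omega/d\mathbb P_0$.

For $\omega$ and $\omega'=(T',\zeta')$ in the same regular orbit, set

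$$Y=|T\cap T'|,\qquad Z=|W\cap T'|.$$

Let $J$ be the union of all subsets of $W\cap W'$ that meet every class of $\zeta$ and of $\zeta'$ in an even number of nodes. Finally, set

$$\kappa=2D\rho\varepsilon^2,\qquad\beta=D\kappa^2S,\qquad\gamma=2^{D^2}\kappa^4S.$$

By (9), we can choose $c_1$ so small that

$$\kappa\le1,\qquad \beta\vee\gamma\le\frac\delta{12}\log n,\qquad\gamma S\le\log^2n. \tag{12}$$

**Lemma S.3.** *We have $\mathbb E_0(\mathcal L_\omega\mathcal L_{\omega'})\le\exp\{2\beta|J|+\beta YI_{\{Y>S\}}+\gamma Z\}$.*

*Proof.* For a block $b$ of $\mathcal V$ and a node $j\in O\setminus b$, call the unordered pair $\{b,\{j\}\}$ a *link*. Let $P_\pm$ be the law of $(a_{ij})_{i\in b}$ when the corresponding sign is $\pm1$. Under $\mathbb P_0$, this vector has law $(P_++P_-)/2$. The density of $P_\pm$ relative to that mixture is $1\pm g_{bj}$, where

$$g_{bj}=\frac{P_+-P_-}{P_++P_-}.$$

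Under $\mathbb P_0$, the functions attached to distinct links are independent and centered. Subadditivity of the squared Hellinger distance gives

$$\mathbb E_0g_{bj}^2\le\sum(\sqrt{P_+}-\sqrt{P_-})^2\le|b|\left\{\frac{(2q\varepsilon)^2}{2q}+\frac{(2q\varepsilon)^2}{2(1-q)}\right\}\le\kappa.$$

Call $b$ a *probe* of $\omega$ if it is a nonsingleton block of $\mathcal V$ or a singleton in $T$. The law $\mathbb P_\omega$ differs from $\mathbb P_0$ in exactly one way: all links from a given probe to a given class of $\zeta$ share one sign. In particular, entries between two fine nodes are independent $\mathrm{Ber}(q)$ variables under both laws. Therefore

$$\mathcal L_\omega=\prod_{b\text{ probe}}\ \prod_{c\in\zeta}\frac12\Big\{\prod_{j\in c}(1+g_{bj})+\prod_{j\in c}(1-g_{bj})\Big\}.$$

Expanding gives one monomial for each *$\omega$-even* set of links. This means a set of links from probes to $W$ in which each probe has an even number of links to each class of $\zeta$. By orthogonality,

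$$\mathbb E_0(\mathcal L_\omega\mathcal L_{\omega'})\le\sum_{E\text{ both }\omega\text{-even and }\omega'\text{-even}}\kappa^{|E|}. \tag{13}$$

A link in such a set has one of two forms. It joins a common probe to $W\cap W'$, or it joins a node of $T\cap W'$ to a node of $W\cap T'$. No probe of either configuration carries both forms. Hence (13) factors into two sums.

*First form.* There are at most $S+Y$ common probes. The nodes linked to any one of them lie in $J$ and can be split into disjoint pairs, each within a class of $\zeta$. There are at most $D|J|$ such pairs in $J$. Each probe thus contributes a factor at most $(1+\kappa^2)^{D|J|}$. Since $|J|\le S$, the first sum is at most

$$\exp\{\beta(1+Y/S)|J|\}\le\exp\{2\beta|J|+\beta YI_{\{Y>S\}}\}.$$

*Second form.* The parity constraints separate over the rectangles $(T\cap c')\times(c\cap T')$, where $c\in\zeta$ and $c'\in\zeta'$. At most $SZ$ rectangles are nonempty, and each contains at most $D^2$ links. Within a rectangle all degrees must be even, so a nonempty admissible set has at least four links. The second sum is at most

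$$(1+2^{D^2}\kappa^4)^{SZ}\le e^{\gamma Z}.\qquad\square$$

**Lemma S.4.** *Let $\omega,\omega'$ be independent and uniform on a regular orbit. Uniformly over regular orbits, each of*

$$\mathbb Ee^{6\beta|J|},\qquad\mathbb Ee^{3\beta YI_{\{Y>S\}}},\qquad\mathbb Ee^{3\gamma Z}$$

*is $1+o(1)$.*

*Proof.* For large $n$, we have $n'=|O|\ge n/2$.

Let $N_m$ count the $m$-subsets of $W$ that meet no class of $\zeta$ in exactly one node. For $0<y\le1$, their generating function gives $N_my^m\le(1+2^Dy^2)^S$. Taking $y=\sqrt{m/S}$ for $1\le m\le S$ yields

$$N_m\le(S/m)^{m/2}e^{2^Dm}.$$

The set $J$ has this property for both configurations. By a union bound and independence,

$$\mathbb P(|J|=m)\le N_m^2\Big/\binom{n'}m\le(CS/n)^m\le(Cn^{-\delta})^m.$$

Since $e^{6\beta}\le n^{\delta/2}$, summing over $m\ge1$ proves the first claim.

Both $Y$ and $Z$ are hypergeometric. Any hypergeometric variable $X$ satisfies $\mathbb Ee^{\lambda X}\le\exp\{(e^\lambda-1)\mathbb EX\}$ (Hoeffding, 1963, Theorem 4). As $\mathbb EY\le2t^2/n\le2sn^{-\delta/2}$, Chernoff's bound gives

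$$\mathbb P(Y\ge m)\le(2en^{-\delta/2})^m\qquad(m>S).$$

Together with $e^{3\beta}\le n^{\delta/4}$, this proves the second claim.

Finally, $\mathbb EZ\le2St/n\le2Sn^{-3\delta/4}$. By (12),

$$\log\mathbb Ee^{3\gamma Z}\le3\gamma e^{3\gamma}\,\mathbb EZ\le6n^{-\delta/2}\log^2n\to0.\qquad\square$$

Lemmas S.3 and S.4 and Hölder's inequality show that

$$\mathbb E_0(\mathbb E_\omega\mathcal L_\omega)^2\le1+o(1),$$

uniformly in $x$ and over regular orbits. Hence $\mathbb E_\omega\mathbb P_\omega$ is within $o(1)$ of $\mathbb P_0$ in total variation. By Lemma S.2 and the probability of regularity, the laws of $\mathbf A$ under the two priors are within $1/20+o(1)$.

Given any estimator, threshold it midway between the two values separated in (11). The resulting test has error probabilities summing to at least $19/20-o(1)$. Under one of the priors, the estimator therefore errs by at least one third of (11) with probability at least $1/4$. A supremum is at least a prior average, so (6) follows, along with its stated variants. $\square$

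### S.1.4 PROOFS OF THE COROLLARIES

**Corollary 1.** The lower bound is Theorem 2. The upper bound is Theorem 1 if $\tau_k\le c_0$. Otherwise the claimed rate is of order $\rho^2$, which $\bar a$ attains.

For $\rho=1$, the conditions $k\log k=o(n^2)$ and $k\log n=o(n^2)$ are equivalent. If they hold, Theorem 1 gives consistency. If they fail, apply Theorem 2 along a subsequence with $\min\{k,\lfloor n^2/\log n\rfloor\}$ communities. The risk is then bounded away from zero. $\square$

**Corollary 2.** Part (a) follows from Theorems 1 and 2 with $k=\lfloor k_*\rfloor$. It implies (b) when $d>4\alpha$.

For the lower bound $n^{-1/2}$, take $f(u,v)=hu_1v_1$ with $h=(H\wedge1)/2$. Let $\nu$ put mass $w$ at $(1,0,\dots,0)$ and mass $1-w$ at the origin. Then $\bar\Lambda=w^2h(1-h)$. The values $w=1/2$ and $w=1/2+cn^{-1/2}$ cannot be reliably distinguished even from the positions. Le Cam's two-point argument gives the bound.

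It remains to attain $n^{-1/2}$ when $\rho=1$ and $d<4\alpha$. Let $m=\lceil\log^2n\rceil$. For a partition $z$ of the nodes into groups of sizes between $m$ and $2m$, let $\Gamma_z$ have entry $1/(|b|-1)$ for distinct nodes in the same group $b$, and zero elsewhere. Define

$$\tilde Q=n^{-2}\max_z\langle\mathbf A,\Gamma_z\mathbf A\rangle_F.$$

We have $0\preceq I-\Gamma_z\preceq2I$ and $\|\Gamma_z\|_F^2\le2n/m$.

Condition on $\mathbf P=[p_{ij}]$. Put $\mathbf E=\mathbf A-\mathbf P$ and $v_z=\langle\mathbf P,(I-\Gamma_z)\mathbf P\rangle_F\ge0$. Then

$$\langle\mathbf A,\Gamma_z\mathbf A\rangle_F=\|\mathbf P\|_F^2-v_z+2\langle\mathbf P,\mathbf E\rangle_F-2\langle(I-\Gamma_z)\mathbf P,\mathbf E\rangle_F+\langle\mathbf E,\Gamma_z\mathbf E\rangle_F.$$

The third term does not depend on $z$ and has expected absolute value $O(n)$. Since $\|(I-\Gamma_z)\mathbf P\|_F^2\le2v_z$, Hoeffding's inequality bounds the fourth term in absolute value by $v_z/2+Cx$, with probability at least $1-2e^{-x}$.

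The last term is a quadratic form in independent centered variables bounded by one. Its matrix $\Sigma$ has zero diagonal, $\|\Sigma\|_{\mathrm{op}}\le2$ and $\|\Sigma\|_F\le Cn/\sqrt m$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds it in absolute value by $C(\|\Sigma\|_F\sqrt x+\|\Sigma\|_{\mathrm{op}}x)$, with probability at least $1-2e^{-x}$.

Taking $x=2n\log n$ and a union bound over at most $n^n$ partitions gives

$$\mathbb E\big[|\tilde Q-n^{-2}\|\mathbf P\|_F^2|\ \big|\ \mathbf P\big]\le\frac3{2n^2}\min_zv_z+\frac C{\sqrt{n\log n}}.$$

There is a $1/d$-Hölder map from $[0,1]$ onto $[0,1]^d$ (Milne, 1980). Order the nodes by chosen preimages, and form consecutive groups. The lengths $l_b$ of their parameter intervals sum to at most one. Treating the columns within each group separately, and using concavity, we obtain

$$\frac{v_z}{n^2}\le\frac C{n^2}\sum_b\big(nm\,l_b^{2\alpha/d}+m^2\big)\le C(m/n)^{(2\alpha/d)\wedge1}=o(n^{-1/2}).$$

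Thus $\bar a-\tilde Q$ estimates $\Lambda$ with error $o(n^{-1/2})$, and $\bar\Lambda$ with error $O(n^{-1/2})$. $\square$

**Corollary 3.** Since $a_{ij}^2=a_{ij}$,

$$V_K(M)-L_K(M)-\Lambda=\frac1N\sum_{l=1}^K\ \sum_{\{i,j\}\in\mathcal S_l}(1-2\hat p_{ij}(M))(a_{ij}-p_{ij}).$$

Condition on $\mathbf P$, the folds, the external randomness, and the entries outside $\mathcal S_l$. The $l$th inner sum is then centered, with variance at most $\rho|\mathcal S_l|$. The expected absolute value of the display is therefore at most

$$N^{-1}\sum_l\mathbb E\sqrt{\rho|\mathcal S_l|}\le\sqrt{K\rho/N}.$$

Theorem 1 completes the proof. $\square$
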